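# How Many Components Can Fisher's Combination of Möbius Independence Tests Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual independence of $p$ random vectors can be tested by combining, with Fisher's method, the permutation $p$-values of Möbius statistics over all subsets of at most $q$ components. The chi-square calibration of this test is studied for fixed $q\ge3$ when $p$ grows with the sample size $n$. The statistics are based on ranks, or on a fixed kernel and identically distributed components. Ties are broken at random. For rank statistics, for distance covariance under a light-tailed distribution with unbounded support, and for certain Hilbert-Schmidt independence criterion ($HSIC$) statistics, the calibration is asymptotically exact if and only if $p=o(n^{1/(q-2)})$. In these cases the limiting level is found for every growth rate, and it is $1/2$ beyond the threshold. The same threshold is proved for the sum statistic of Bücher and Pakzad, for which the known sufficient condition was $p=o(n^{1/(q-1)})$. For continuous univariate data, a statistic is constructed whose calibration remains exact up to $p^{q-2}\le n^{2-\delta}$. The main tool is an approximation of the permutation distribution with error $O(n^{-1+\varepsilon})$.

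**Keywords:** Distance covariance, Fisher's method, high dimension, Möbius transformation, permutation test

## 1. Introduction

The Möbius transformation splits the hypothesis of mutual independence into one sub-hypothesis for each subset of components. Deheuvels (1981) and Genest and Rémillard (2004) developed this approach for ranks. Bilodeau and Guetsop Nangue (2017) developed it for distance covariance and $HSIC$; see also Böttcher et al. (2019) and Chakraborty and Zhang (2019). Its attraction is that, for fixed $p$, the statistics of distinct subsets are asymptotically independent.

Bilodeau and Guetsop Nangue (2017, Section 6) used this property to build a global test of order $q$. It combines the $p$-values of all subsets of at most $q$ components by Fisher's method and refers the result to a chi-square distribution. In their simulations, calibrations based on independence sometimes rejected too often, notably with more than four components. They therefore recommended calibrating the global test by randomization as well. The range of validity of the chi-square calibration was not determined.

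Results for growing $p$ concern the statistics themselves, not their $p$-values. Sums over pairs were treated by Leung and Drton (2018) and Yao et al. (2018), and maxima by Bücher and Pakzad (2024b). The closest work is Bücher and Pakzad (2024a). They proved that the sum of the rank statistics over subsets of size $q\ge3$ behaves like a sum of independent terms when $p=o(n^{1/(q-1)})$.

This paper finds the exact threshold. Two subsets sharing a pair of components have log $p$-values with a covariance that is typically of order $1/n$. Together, these covariances multiply the variance of Fisher's statistic by $1+\kappa p^{q-2}/n$, with an explicit constant $\kappa$. The difficulty is that a permutation $p$-value is a discontinuous, data-dependent transform of the statistic. Its distribution given two components must be known to within $o(n^{-1/2})$, which a Berry-Esseen bound does not provide.

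Section 2 gives the statistics and the assumptions. Section 3 approximates the permutation distribution, and Section 4 deduces the dependence between $p$-values. Section 5 contains the main results: the limiting level, conditions under which $\kappa>0$, and a construction which nearly squares the admissible number of components. Section 6 treats sums of statistics. Proofs are in the appendix.

## 2. Dependence Statistics

Let $(Z_k^{(1)},\ldots,Z_k^{(p)})$, $k=1,\ldots,n$, be independent and identically distributed. The components are mutually independent throughout. Two settings are considered.

**(A)** The components have a common distribution $P$ on $\mathbb R^d$ with infinite support. The kernel is either the stable kernel $a(x,y)=\exp(-\beta^\alpha|x-y|^\alpha)$, with $0<\alpha\le2$ and $\beta>0$, or the distance kernel $a(x,y)=-|x-y|^\alpha$, with $0<\alpha<2$. For the distance kernel, $\mathbb E\exp(|Z|^c)<\infty$ for some $c>0$, where $Z\sim P$. Put $\tilde Z_k^{(j)}=Z_k^{(j)}$.

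**(R)** The components are real with continuous distribution functions, and $\tilde Z_k^{(j)}$ is the rank of $Z_k^{(j)}$ divided by $n+1$. The kernel is $a(x,y)=-|x-y|/2$. Without loss of generality, every component has the uniform distribution $P$ on $[0,1]$.

The distribution $P$, the kernel and the order $q$ do not depend on $n$. Let $A^{(j)}$ be the doubly-centered version of the matrix $(a(\tilde Z_k^{(j)},\tilde Z_l^{(j)}))$. The statistic of a subset $B$, $|B|\ge2$, is

$$T_B=\frac1n\sum_{k,l=1}^n\prod_{j\in B}A_{kl}^{(j)}.\tag{1}$$

In (A), this is $n$ times the $HSIC$ or distance covariance statistic of Bilodeau and Guetsop Nangue (2017). In (R), it is the statistic of Genest and Rémillard (2004).

Let $h$ be the kernel $a$ doubly centered with respect to $P$. Then $h(x,y)=\langle\phi(x),\phi(y)\rangle$ for a continuous map $\phi$ into a real Hilbert space. In (A), $\phi(x)$ is the function $t\mapsto e^{i\langle t,x\rangle}-\mathbb Ee^{i\langle t,Z\rangle}$, in the $L_2$ space of the weight which defines the kernel. In (R), it is $t\mapsto\mathbb I\{x\le t\}-t$. Write $xx^*$ for the operator $z\mapsto\langle x,z\rangle x$, and let $\Lambda=\mathbb E\,\phi(Z)\phi(Z)^*$.

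Since the support of $P$ is infinite, $\Lambda$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\tau$ be their sum. On the support of $P$,

$$h(x,y)=\sum_a\lambda_ae_a(x)e_a(y),$$

with continuous functions $e_a$ orthonormal in $L_2(P)$. If $x_k^{(j)}$ is $\phi(\tilde Z_k^{(j)})$ minus its average over $k$, then

$$T_B=\Big\|n^{-1/2}\sum_{k=1}^n\bigotimes_{j\in B}x_k^{(j)}\Big\|^2.\tag{2}$$

Let $\mathcal M$ be the $\sigma$-field generated by the $p$ unordered marginal samples. Given $\mathcal M$, the components are arranged by independent uniform permutations. Hence $H_B(w)=\Pr(T_B>w\mid\mathcal M)$ is the tail of the permutation distribution. The permutation $p$-value is

$$\hat p_B=H_B(T_B)+V_B\,[H_B(T_B-)-H_B(T_B)],\tag{3}$$

where the $V_B$ are independent uniform variables which break ties. Each $\hat p_B$ is exactly uniform, so any error in the global level is due to dependence between subsets.

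## 3. Permutation Distribution

For a positive trace class operator $\Sigma$, let $\Psi(w,\Sigma)=\Pr(\|G\|^2>w)$, where $G$ is centered Gaussian with covariance $\Sigma$.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is an integer $K$ with the following property. Let $x_1,\ldots,x_n$ and $y_1,\ldots,y_n$, $n\ge3$, be two families of vectors in real Hilbert spaces. Assume that each family sums to zero and that all norms are at most $(\log n)^{c_0}$. Assume also that the $K$th largest eigenvalue of*

$$\Sigma=\Big(\frac1n\sum_ky_ky_k^*\Big)\otimes\Big(\frac1n\sum_kx_kx_k^*\Big)$$

*is at least $\lambda>0$. If $\sigma$ is a uniform permutation and $S=n^{-1/2}\sum_ky_k\otimes x_{\sigma(k)}$, then*

$$\sup_w\big|\Pr(\|S\|^2>w)-\Psi(w,\Sigma)\big|\le C(\varepsilon,\lambda,c_0)\,n^{-1+\varepsilon}.$$

This is a permutation analogue of the result of Götze (1979) for independent summands, and the proof uses his symmetrization argument. It will be applied to (2) with all components but one held fixed.

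## 4. Dependence Between $p$-values

For a multi-index $i=(i_1,\ldots,i_q)$, put $\mu_i=\lambda_{i_1}\cdots\lambda_{i_q}$. When $|B|=q$, the limit of $T_B$ is $W=\sum_i\mu_i\xi_i^2$, with independent standard normal $\xi_i$. Let $H(w)=\Pr(W>w)$, and let $g_s$ be the density of $W+s\chi_2^2$, the two terms being independent. For $q\ge3$, define

$$\gamma(s)=2\int_0^\infty\frac{g_s(w)g_0(w)}{H(w)}\,dw,\qquad0\le s\le\lambda_1^q,\tag{4}$$

$$\psi(x,y)=\sum_i\mu_i\gamma(\mu_i)\,[e_{i_1}(x)^2-1]\,[e_{i_2}(y)^2-1].\tag{5}$$

The function $\gamma$ is bounded, by Lemma 7 in the appendix. Put $v=\mathbb E\psi(Z,Z')^2$ for independent $Z,Z'\sim P$.

Let $X_B=-2\log\hat p_B-2$, and let $Z^{(D)}$ denote all observations of the components in $D$.

**Theorem 2** *Assume (A) or (R). Let $2\le|B|\le q$ and let $D$ be a proper subset of $B$.*

*(i) If $|D|\le1$, then $\mathbb E(X_B\mid Z^{(D)})=0$.*

*(ii) $\mathbb E(X_B\mid Z^{(D)})=O(n^{-1/2})$ in $L_2$.*

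*(iii) If $|B|=q\ge3$ and $D=\{j,l\}$, then, in $L_2$,*

$$\mathbb E(X_B\mid Z^{(D)})=\frac1n\sum_{k=1}^n\psi(Z_k^{(j)},Z_k^{(l)})+o(n^{-1/2}).$$

*(iv) If (A) holds with $P$ uniform on a sphere of $\mathbb R^d$, $d\ge2$, then $\mathbb E(X_B\mid Z^{(D)})=O(n^{-1+\varepsilon})$ in $L_2$, for every $\varepsilon>0$.*

In particular, two subsets of size $q\ge3$ with exactly two common components satisfy $n\operatorname{Cov}(X_B,X_{B'})\to v$.

## 5. Combining $p$-values

Fisher's statistic of order $q$ is

$$F_n=-2\sum_{2\le|B|\le q}\log\hat p_B,\qquad\text{with } r=\sum_{b=2}^q\binom pb\text{ terms}.$$

The test of nominal level $\alpha'\in(0,1/2)$ rejects when $F_n$ exceeds the $1-\alpha'$ quantile of $\chi^2_{2r}$. Its true level is denoted $\alpha_n'$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha')$.

### 5.1 Asymptotic Distribution

Put $\kappa=0$ for $q=2$ and

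$$\kappa=\binom q2\frac{v}{4\,(q-2)!},\qquad q\ge3.\tag{6}$$

**Theorem 3** *Assume (A) or (R), and let $n,p\to\infty$. If $\kappa>0$, or if $p^{q-2}=O(n)$, then*

$$\frac{F_n-2r}{2\sqrt{r\,(1+\kappa p^{q-2}/n)}}\Rightarrow N(0,1)$$

*and*

$$\alpha_n'=1-\Phi\left(\frac{z}{\sqrt{1+\kappa p^{q-2}/n}}\right)+o(1).\tag{7}$$

*The same holds for $p$-values computed from $N$ randomized samples, with ties broken at random, provided that $N/r\to\infty$.*

Thus $p^{q-2}=o(n)$ is always sufficient under (A) or (R), and the test of order two needs no growth condition. A limiting level of the form (7) was found in a different problem, the combination of conformal $p$-values, by Bates et al. (2023).

### 5.2 Lower Bound on the Level

The next result shows that the growth condition cannot be weakened.

**Theorem 4** *Let $q\ge3$. Then $\kappa>0$ in setting (R), and in setting (A) in each of the following cases:*

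*(i) the distance kernel of index one, with $d=1$ and $P$ without atoms;*

*(ii) the distance kernel of any index, with $P$ of unbounded support;*

*(iii) the stable kernel of index $\alpha<1$ and any scale, with $P$ of unbounded support and $\mathbb E\exp(2\beta^\alpha|Z|^\alpha)<\infty$;*

*(iv) the stable kernel of index $\alpha<2$ and sufficiently small scale, when the distance kernel of that index satisfies (A) and either (i) or (ii).*

*In all these cases, as $n,p\to\infty$, $\alpha_n'\to\alpha'$ if and only if $p=o(n^{1/(q-2)})$. If $p^{q-2}/n\to\infty$, then $\alpha_n'\to1/2$.*

Cases (ii) to (iv) include nondegenerate Gaussian components of any dimension. The test of order three therefore fails once $p$ is proportional to $n$, and the test of order four once $p$ is proportional to $\sqrt n$.

Tippett's method behaves differently. By the union bound, its level is at most $r[1-(1-\alpha')^{1/r}]\le-\log(1-\alpha')$ for all $n$ and $p$. This bound is $0.0513$ when $\alpha'=0.05$.

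### 5.3 A Statistic Allowing More Components

The covariance of order $1/n$ can be removed by symmetry.

**Theorem 5** *Assume (A) with $P$ uniform on a sphere of $\mathbb R^d$, $d\ge2$. If $n,p\to\infty$ and $p^{q-2}\le n^{2-\delta}$ for some $\delta>0$, then $\alpha_n'\to\alpha'$.*

Continuous univariate data can always be brought to this situation, using the random scores of Bell and Doksum (1965). For each component, draw an independent uniform sample with order statistics $U_{(1)}<\cdots<U_{(n)}$. Replace the observation of rank $k$ by

$$(\cos2\pi U_{(k)},\ \sin2\pi U_{(k)}).$$

Then compute (1) with any stable or distance kernel in the plane.

Under mutual independence, the new observations are independent and uniform on the circle, so Theorem 5 applies. The test of order three then allows $p=n^{2-\delta}$, whereas the ordinary rank test requires $p=o(n)$. This comparison concerns the level only.

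## 6. Other Functionals

The statistics can also be added without passing to $p$-values. Let $\tau_2=\sum_a\lambda_a^2$ and

$$L_{nb}=\Big[2\tau_2^b\binom pb\Big]^{-1/2}\sum_{|B|=b}[T_B-\mathbb E(T_B\mid\mathcal M)].$$

In setting (R), this is the standardized statistic of Bücher and Pakzad (2024a). For $q\ge3$, put

$$\kappa'=\frac{\binom q2}{2\,(q-2)!}\left(\frac{\operatorname{Var}h(Z,Z)}{\tau_2}\right)^2\left(\frac{\tau^2}{\tau_2}\right)^{q-2}.\tag{8}$$

**Theorem 6** *Assume (A) or (R), and let $q\ge3$ and $n,p\to\infty$. If $p^{q-2}=o(n)$, then $L_{n2},\ldots,L_{nq}$ converge jointly to independent standard normal variables. If $\operatorname{Var}h(Z,Z)>0$, then, without any growth condition,*

$$L_{nq}\big/\sqrt{1+\kappa'p^{q-2}/n}\Rightarrow N(0,1),$$

*so that $p^{q-2}=o(n)$ is also necessary.*

In setting (R), $\tau=1/6$, $\tau_2=1/90$ and $h(x,x)=x^2-x+1/3$, whose variance is $1/180$. Hence

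$$\kappa'=\frac{q(q-1)}{16\,(q-2)!}\left(\frac52\right)^{q-2}.$$

Under mutual independence, Theorem 6 thus replaces the exponent $1/(q-1)$ of Bücher and Pakzad (2024a, Theorem 3.1) by the optimal exponent $1/(q-2)$. Their theorem requires only $(4q-3)$-wise independence, an extension not pursued here.

For $q=3$, $\kappa'=15/16$. Table 1 shows that the resulting formula, which has no fitted parameter, accounts for the excess rejections in their simulations.

| $p/n$ | 1/8 | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Limit from Theorem 6 | 6.0 | 6.9 | 8.7 | 11.9 | 16.6 | 22.5 |
| Simulated, $n=64$ | 6.4 | 7.6 | 8.6 | 11.8 | 15.4 | 25.2 |
| Simulated, $n=128$ | 4.6 | 9.0 | 7.2 | 11.6 | 16.2 | |

Table 1: Level in percent of the rank test which sums over triples, at nominal level 5%. Simulated values are from Bücher and Pakzad (2024a, Table 1, finite variance scaling, 500 replicates).

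## 7. Conclusion

For the statistics in Theorem 4, the asymptotic independence of Möbius statistics justifies Fisher's calibration of order $q\ge3$ exactly as long as $p^{q-2}=o(n)$. Outside this range another calibration is needed, such as the randomization recommended by Bilodeau and Guetsop Nangue (2017). Placing the scores on a circle extends the range to $p^{q-2}\le n^{2-\delta}$.

Some questions are not settled. The positivity of $\kappa$ was not proved for the Gaussian kernel, and the exponent two in Theorem 5 was not shown to be optimal. Data-dependent scales, unequal marginal distributions outside the rank setting, and serial independence were not treated.

## Appendix A: Proofs

The symbol $\tilde O$ hides powers of $\log n$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Self-adjoint trace class operators carry the Hilbert norm

$$\|\Delta\|_*^2=(\operatorname{tr}\Delta)^2+\|\Delta\|_{HS}^2.$$

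On a tensor product, this norm is at most the Hilbert tensor product of the norms $\|\cdot\|_*$ of the factors. Three facts are used repeatedly.

**(F1)** A uniform permutation can be turned into a uniform permutation with $m$ prescribed values by at most $m$ transpositions. It suffices to swap the prescribed values into place one after the other.

**(F2)** A Hilbert space martingale which starts at zero and has $m$ increments bounded by $L$ exceeds $uL\sqrt m$ in norm with probability at most $2e^{-u^2/2}$ (Pinelis, 1994, Theorem 3.5). By (F1), this applies to a centered function of independent uniform permutations which depends on $m$ of their values and changes by at most $L$ under a transposition.

**(F3)** Let the arrays $(y_k^{(j)})_{k\le n}$, $j\in D$, have means $\bar y_j$ and mean squared norms $m_j$. For independent uniform permutations $\sigma_j$,

$$\mathbb E\Big\|\frac1n\sum_k\bigotimes_{j\in D}y^{(j)}_{\sigma_j(k)}-\bigotimes_{j\in D}\bar y_j\Big\|^2\le\frac{C_{|D|}}n\prod_{j\in D}m_j.$$

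Indeed, the left side equals $n^{-1}\prod m_j+(1-n^{-1})\prod c_j-\prod\|\bar y_j\|^2$, where $c_j=\|\bar y_j\|^2-(m_j-\|\bar y_j\|^2)/(n-1)$.

**Proof [Theorem 1]** The spaces may be taken finite dimensional and $n$ large. Put $\eta=\varepsilon/7$ and $K=\lceil8/\eta\rceil$. Let $\chi_n$ and $\chi$ be the characteristic functions of $\|S\|^2$ and $\|G\|^2$. It will be shown that

$$|\chi_n(t)-\chi(t)|=\tilde O\big(|t|(1+|t|)^5/n\big)\quad\text{for all }t,\tag{9}$$

$$|\chi_n(t)|=O(1/n)\quad\text{for }n^\eta\le|t|\le n^{1-\eta}.\tag{10}$$

Since $|\chi(t)|\le(1+4\lambda^2t^2)^{-K/4}$, the variable $\|G\|^2$ has a bounded density and $\chi$ also satisfies (10). The smoothing inequality (Feller, 1971, Section XVI.3) then bounds the distance in the theorem by

$$C\int_{|t|\le n^{1-\eta}}\frac{|\chi_n(t)-\chi(t)|}{|t|}\,dt+Cn^{\eta-1}=\tilde O(n^{6\eta-1})=O(n^{\varepsilon-1}).$$

*Proof of (9).* The argument is Stein's method, with the generator solution of Barbour (1990) and a coupling in the manner of Bolthausen (1984). All moments of $\|G\|$ are $\tilde O(1)$, and by (F2) so are those of $\|S\|$.

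Say that $F$ is of class $(m,L)$ if $\|D^iF(z)\|\le L(1+\|z\|)^6$ for $1\le i\le m$. The function

$$f(z)=-\int_0^\infty\Big[\mathbb EF\big(e^{-s}z+\sqrt{1-e^{-2s}}\,G\big)-\mathbb EF(G)\Big]ds$$

is then of class $(m,\tilde O(L))$. It is even if $F$ is even, and it solves

$$\operatorname{tr}(\Sigma D^2f(z))-Df(z)[z]=F(z)-\mathbb EF(G).$$

Let $(I,J)$ be a uniform pair of distinct indices. Exchanging $\sigma(I)$ and $\sigma(J)$ adds to $S$ the vector

$$\delta=n^{-1/2}(y_I-y_J)\otimes(x_{\sigma(J)}-x_{\sigma(I)}).$$

The pair $(S,S+\delta)$ is exchangeable, $\mathbb E(\delta\mid\sigma)=-2S/(n-1)$, and $\mathbb E\delta\delta^*=4n\Sigma/(n-1)^2$. The first two properties give

$$\mathbb E\,Df(S)[S]=\frac{n-1}4\int_0^1\mathbb E\,D^2f(S+\theta\delta)[\delta,\delta]\,d\theta.\tag{11}$$

Now generate $\omega=(I,J,\sigma(I),\sigma(J))$ first; it determines $\delta$. Obtain $\sigma$ by (F1) from a uniform permutation $\tilde\sigma$ independent of $\omega$, and let $\tilde S$ be the sum built from $\tilde\sigma$. Then $S+\theta\delta=\tilde S+e$, where $\|e\|=\tilde O(n^{-1/2})$. The vector $e$ is determined by $\theta$, $\omega$ and

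$$\omega'=\big(\tilde\sigma(I),\ \tilde\sigma(J),\ \tilde\sigma^{-1}(\sigma(I)),\ \tilde\sigma^{-1}(\sigma(J))\big).$$

With $\tilde S$ in place of $\tilde S+e$, the right side of (11) is $\frac n{n-1}\mathbb E\operatorname{tr}(\Sigma D^2f(S))$. A first order Taylor bound therefore gives

$$|\mathbb EF(S)-\mathbb EF(G)|=\tilde O(Ln^{-1/2})\quad\text{for }F\text{ of class }(3,L).\tag{12}$$

Suppose next that $F$ is even and of class $(6,L)$. One more Taylor term gives

$$\mathbb EF(S)-\mathbb EF(G)=-\frac{n-1}4\int_0^1\mathbb E\,D^3f(\tilde S)[\delta,\delta,e]\,d\theta+\tilde O(L/n).$$

Given $(\omega,\omega')$, the permutation $\tilde\sigma$ is uniform with at most four prescribed values. By (F1), the conditional mean of $D^3f(\tilde S)$ is $\mathbb E D^3f(S)+\tilde O(Ln^{-1/2})$. For unit vectors $a_1,a_2,a_3$, the function $D^3f(\cdot)[a_1,a_2,a_3]$ is odd and of class $(3,\tilde O(L))$. Its Gaussian mean is zero, so (12) shows that $\|\mathbb ED^3f(S)\|=\tilde O(Ln^{-1/2})$.

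Since $\|\delta\|^2\|e\|=\tilde O(n^{-3/2})$, it follows that $|\mathbb EF(S)-\mathbb EF(G)|=\tilde O(L/n)$. The choice $F(z)=e^{it\|z\|^2}$, for which $L=C|t|(1+|t|)^5$, proves (9).

*Proof of (10).* The sum $S$ has the distribution of $n^{-1/2}\sum_ky_{\pi(k)}\otimes x_{\pi'(k)}$, for independent uniform permutations $\pi,\pi'$. Exchange $\pi'(2l-1)$ and $\pi'(2l)$, or not, according to independent uniform signs $\epsilon_l$. This represents $S$ as $S_0+n^{-1/2}\sum_{l\le n/2}\epsilon_l\zeta_l$, where $S_0$ does not depend on the signs and

$$\zeta_l=\tfrac12(y_{\pi(2l-1)}-y_{\pi(2l)})\otimes(x_{\pi'(2l-1)}-x_{\pi'(2l)}),\qquad\mathbb E\zeta_l\zeta_l^*=\frac{n^2}{(n-1)^2}\Sigma.$$

Choose disjoint index sets $\mathcal I$ and $\mathcal J$ of sizes $\lfloor n/4\rfloor$ and

$$m=\lfloor\min(n/4,\ n^{2-\eta}/t^2)\rfloor\ge n^\eta/2.$$

By (F2), on an overwhelming event the averages of $\zeta_l\zeta_l^*$ over $\mathcal I$ and $\mathcal J$ are within $\tilde O(n^{-1/2})$ and $\tilde O(m^{-1/2})$ of $\Sigma$. Fix $\pi,\pi'$ in this event.

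Let $V=\sum_{l\in\mathcal J}(\epsilon_l-\epsilon_l')\zeta_l$, with independent copies $\epsilon_l'$. Apply the Cauchy-Schwarz inequality to the average over the signs outside $\mathcal J$. The difference of the two resulting phases is affine in those signs, so

$$\big|\mathbb E_\epsilon e^{it\|S\|^2}\big|^2\le\mathbb E\prod_{l\in\mathcal I}\big|\cos(2t\langle\zeta_l,V\rangle/n)\big|.\tag{13}$$

On an overwhelming event, $\|V\|=\tilde O(\sqrt m)$ and every argument of the cosine is $\tilde O(n^{-\eta/2})$. Let $\Pi$ project on the first $K$ eigenvectors of $\Sigma$, and put $\rho^2=mn^{-\eta/2}$. If also $\|\Pi V\|\ge\rho$, then

$$\sum_{l\in\mathcal I}\langle\zeta_l,V\rangle^2\ge|\mathcal I|\,\big[\lambda\rho^2-\tilde O(mn^{-1/2})\big]\ge cn\rho^2.$$

Since $\cos x\le e^{-x^2/2}$ for $|x|\le1$, the product in (13) is then at most $\exp(-ct^2\rho^2/n)\le\exp(-cn^\eta)$.

It remains to bound $\Pr(\|\Pi V\|\le\rho)$. Esseen's concentration inequality in $\mathbb R^K$ (Tao and Vu, 2006, Lemma 7.17) gives

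$$\Pr(\|\Pi V\|\le\rho)\le C\rho^K\int_{\|\theta\|\le1/\rho}\big|\mathbb Ee^{i\langle\theta,\Pi V\rangle}\big|\,d\theta.$$

Here $\rho\ge n^{\eta/4}/2$, so the integrand is $\prod_{l\in\mathcal J}\cos^2\langle\theta,\Pi\zeta_l\rangle\le e^{-m\lambda\|\theta\|^2/2}$. The probability is thus at most $C(\rho^2/m)^{K/2}\le Cn^{-2}$. Hence (13) is $O(n^{-2})$, and averaging over $\pi,\pi'$ proves (10). ■

The next lemma describes how $\Psi$ depends on the covariance. Fix $b\ge2$ and put $\Sigma_0=\Lambda^{\otimes b}$. Define $H$, $g_s$ and $\gamma$ as in Section 4, with $b$ in place of $q$. Let $w(u)=H^{-1}(u)$.

**Lemma 7** *For positive $\Sigma$ in a $\|\cdot\|_*$-neighbourhood of $\Sigma_0$, the first two derivatives of $\Psi(w,\Sigma)$ in $\Sigma$ are bounded uniformly in $w$. The derivative at $\Sigma_0$ is*

$$\ell_w[\Delta]=\operatorname{tr}(g_{\Sigma_0}(w)\Delta),$$

*where $s\mapsto g_s(w)$ is applied to $\Sigma_0$ by functional calculus. It is continuous in $w$, and $\|\ell_w\|\le CH(w)^{1/4}$ for $w\ge0$. Moreover, $0<\gamma(0)<\infty$, $|\gamma(s)-\gamma(0)|\le Cs$, and*

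$$\Gamma[\Delta]:=2\int_0^1\ell_{w(u)}[\Delta]\,\frac{du}u=\operatorname{tr}(\gamma(\Sigma_0)\Delta).\tag{14}$$

*The constants depend only on an upper bound for the trace of $\Sigma_0$ and a lower bound for its twelfth eigenvalue.*

**Proof** The characteristic function $\chi(t)=\det(I-2it\Sigma)^{-1/2}$ is $O((1+|t|)^{-6})$ near $\Sigma_0$. With $R=(I-2it\Sigma)^{-1}$, its first two derivatives in $\Sigma$ are

$$it\chi\operatorname{tr}(R\Delta)\quad\text{and}\quad-t^2\chi\,[\operatorname{tr}(R\Delta)\operatorname{tr}(R\Delta')+2\operatorname{tr}(R\Delta R\Delta')].$$

Since $\|R\|\le1$ and $R=I+2itR\Sigma$, one has $|\operatorname{tr}(R\Delta)|\le C(1+|t|)\|\Delta\|_*$. Also $|\operatorname{tr}(R\Delta R\Delta')|\le\|\Delta\|_*\|\Delta'\|_*$. Fourier inversion integrates these derivatives against $e^{-itw}/(2\pi it)$, which gives the uniform bounds. It also gives the formula for $\ell_w$, because $g_s$ has characteristic function $\chi(t)/(1-2its)$.

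Shift the line of integration to $\operatorname{Im}t=-c$, where $c=1/(4\lambda_1^b)$. For $0\le s\le\lambda_1^b$, this yields

$$g_0(w)\le Ce^{-cw},\qquad|g_s(w)-g_0(w)|\le Cse^{-cw},$$

and the same bounds for the derivatives in $w$. As $\Sigma_0$ is Hilbert-Schmidt, $\ell_w$ is continuous in $w$ with norm $O(e^{-cw})$. Finally, $H(w)\ge\Pr(\lambda_1^b\chi_1^2>w)\ge c'e^{-4cw}$. The remaining claims follow by substituting $u=H(w)$ in (4). ■

For the remaining proofs, put

$$\Lambda_D=\frac1n\sum_k\bigotimes_{j\in D}x_k^{(j)}x_k^{(j)*},\qquad\Lambda_j=\Lambda_{\{j\}},\qquad\Delta_D=\Lambda_D-\bigotimes_{j\in D}\Lambda_j.$$

By (F3), $\mathbb E\|\Delta_D\|_*^2=O(1/n)$. Write $M(x)=\phi(x)\phi(x)^*$. For $|B|\ge2$ and $j\ne l$, the following hold in $L_2$:

$$n^{-1/2}\sum_k\bigotimes_{j\in B}x_k^{(j)}=n^{-1/2}\sum_k\bigotimes_{j\in B}\phi(Z_k^{(j)})+o(1),\tag{15}$$

$$\sqrt n\,\Delta_{\{j,l\}}=n^{-1/2}\sum_k[M(Z_k^{(j)})-\Lambda]\otimes[M(Z_k^{(l)})-\Lambda]+o(1).\tag{16}$$

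To see this, note that both left sides are multilinear in arrays of mean zero, and that $x_k^{(j)}-\phi(Z_k^{(j)})\to0$ in $L_4$. By (F3), the arrays may be replaced by the empirically centered versions of $\phi(Z_k^{(j)})$ and $M(Z_k^{(j)})$. Expanding the products shows that empirical and true centering then differ by $O(n^{-1/2})$.

**Proof [Theorem 2]** The statistic $T_B$ is unchanged when all components undergo the same permutation. Its distribution given $\mathcal M$ and one component is therefore its permutation distribution. This proves (i).

Let $b=|B|$, choose $j\in B\setminus D$, and put $E=B\setminus\{j\}$. Let $\bar y$ be the average of the vectors $\bigotimes_{l\in E}x_k^{(l)}$, and let $y_k$ be these vectors minus $\bar y$. The subtraction does not change (2), and $n^{-1}\sum_ky_ky_k^*=\Lambda_E-\bar y\bar y^*$.

On an overwhelming event, for all $l\in B$,

$$\max_k\|x_k^{(l)}\|=\tilde O(1),\qquad\|\Lambda_l-\Lambda\|_*+\|\Delta_E\|_*+\|\bar y\|=\tilde O(n^{-1/2}).$$

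In (A), this follows from (F2) after truncating $\phi$ at a power of $\log n$. In (R), $\phi$ is bounded and $\|\Lambda_l-\Lambda\|_*=O(1/n)$, and (F2) handles the other terms.

Apply Theorem 1 given $\mathcal M$ and $Z^{(E)}$, and expand by Lemma 7. This gives

$$\Pr(T_B>w\mid\mathcal M,Z^{(E)})=H(w)+\ell_w[\Lambda_E\otimes\Lambda_j-\Sigma_0]+R(w).\tag{17}$$

Here and below, $R$ denotes a remainder for which $\sup_w|R(w)|$ is $O(n^{-1+\varepsilon})$ in every $L_k$, for every $\varepsilon>0$. The exceptional event does not affect this bound, since all terms have bounded moments.

Average (17) given $\mathcal M$. It follows that

$$\sup_w|H_B(w)-H(w)|\le n^{-1/4}\quad\text{on an overwhelming event}.\tag{18}$$

Now let $|D|\ge2$. Average (17) given $\mathcal M$ and $Z^{(D)}$, and subtract the average given $\mathcal M$. With $\Delta=\Delta_D\otimes\Lambda^{\otimes(b-|D|)}$, the result is

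$$\Pr(T_B>w\mid\mathcal M,Z^{(D)})-H_B(w)=\ell_w[\Delta]+R(w).\tag{19}$$

The replacement of $\Lambda_l$ by $\Lambda$ for $l\notin D$ costs $\tilde O(1/n)$. By continuity of $\ell_w$, (19) also holds for left limits.

For $u\in(0,1)$, the event $\{\hat p_B\le u\}$ is almost surely of the form

$$\{T_B>w_n(u)\}\cup\{T_B=w_n(u),\ V_B\le\theta_n(u)\},$$

with $\mathcal M$-measurable $w_n(u)$ and $\theta_n(u)$. A convex combination of (19) and its left limit gives

$$\big|\Pr(\hat p_B\le u\mid\mathcal M,Z^{(D)})-u-\ell_{w_n(u)}[\Delta]\big|\le\sup_w|R(w)|.$$

Insert this in the identity $X_B=2\int_0^1(\mathbb I\{\hat p_B\le u\}-u)\,du/u$. The range $u<n^{-2}$ contributes $O(1/n)$ in $L_2$, because $\hat p_B$ is uniform. On the remaining range, the remainder is multiplied by $4\log n$. Hence, in $L_2$,

$$\mathbb E(X_B\mid\mathcal M,Z^{(D)})=\Gamma_n[\Delta]+O(n^{-1+\varepsilon}),\qquad\Gamma_n=2\int_{n^{-2}}^1\ell_{w_n(u)}\,\frac{du}u.\tag{20}$$

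On the event (18), $|H(w_n(u))-u|\le n^{-1/4}$. Thus $w_n\to w$ uniformly on compact subsets of $(0,1)$, and Lemma 7 gives $\|\ell_{w_n(u)}\|\le C(u^{1/4}+n^{-1/16})$. It follows that $\|\Gamma_n-\Gamma\|\to0$ uniformly on this event. Off the event, $\Gamma_n$ may be replaced by $\Gamma$ without affecting (20).

Part (ii) now follows from $\mathbb E\|\Delta_D\|_*^2=O(1/n)$. Part (iii) follows from (16), since (5) and (14) give

$$\psi(x,y)=\Gamma\big[(M(x)-\Lambda)\otimes(M(y)-\Lambda)\otimes\Lambda^{\otimes(q-2)}\big].\tag{21}$$

For (iv), each eigenspace of $h$ is invariant under rotations. Hence $\sum_{a:\lambda_a=\lambda}e_a(x)^2$ is constant on the sphere. The functional $\Gamma_n$ has the form $\operatorname{tr}(\gamma_n(\Sigma_0)\,\cdot)$ with $\gamma_n$ bounded. Therefore

$$\Gamma_n\Big[\bigotimes_{l\in D}M(z_l)\otimes\Lambda^{\otimes(b-|D|)}\Big]=\sum_i\mu_i\gamma_n(\mu_i)\prod_{l\in D}e_{i_l}(z_l)^2$$

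does not depend on the points $z_l$.

Define $\Delta_D^\circ$ like $\Delta_D$, with $\phi(Z_k^{(l)})$ in place of $x_k^{(l)}$. It is a combination of operators $\bigotimes_lM(z_l)$ with total weight zero, so its contribution to (20) vanishes. Finally, $\mathbb E\|x_k^{(l)}x_k^{(l)*}-M(Z_k^{(l)})\|_*^2=O(1/n)$. Changing one factor at a time and using (F3) gives $\mathbb E\|\Delta_D-\Delta_D^\circ\|_*^2=O(n^{-2})$. This proves (iv). ■

**Proof [Theorem 3]** Let $q\ge3$. For $D=\{j,l\}$, put

$$Y_D=n^{-1/2}\sum_k\psi(Z_k^{(j)},Z_k^{(l)}).$$

All moments of $X_B$ and $Y_D$ are bounded in $n$, and $Y_D$ has conditional mean zero given either component.

Consider a fixed finite family of distinct sets $B$ of size $q$ and $D$ of size two. The summands of the $Y_D$ and those on the right of (15) are uncorrelated for different sets, since some component occurs in only one of the two. By the central limit theorem in Hilbert space, these $T_B$ and $Y_D$ converge jointly to independent limits. By (18), $\hat p_B-H(T_B)\to0$ in probability. So the $X_B$ and $Y_D$ converge jointly, with all moments, to independent centered variables of variances $4$ and $v$.

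Replacing $X_B$ by its average over $V_B$ changes it by $o(1)$ in $L_2$. These changes are orthogonal, so their sum is $o(\sqrt r)$. After this replacement, $X_B$ is a symmetric function of the independent and identically distributed samples $Z^{(j)}$, $j\in B$. The Hoeffding (1948) decomposition and Theorem 2(i) give

$$\sum_{|B|=b}X_B=\sum_{s=2}^b\binom{p-s}{b-s}\sum_{|D|=s}f_{bs}(Z^{(D)}),\tag{22}$$

where each $f_{bs}$ has conditional mean zero given all but one of its arguments.

The term $(b,s)$ has variance $O(p^{2b-s}\mathbb Ef_{bs}^2)$. By Theorem 2(ii), $\mathbb Ef_{bs}^2=O(1/n)$ when $s<b$. All terms other than $(q,q)$ and $(q,2)$ thus have variance $O(p^{q-1}+p^{2q-3}/n)$. By Theorem 2(iii), in $L_2$,

$$F_n-2r=p^{q/2}[U_1+o(1)]+\frac{p^{q-1}}{(q-2)!\sqrt n}\,[U_2+o(1)],\tag{23}$$

where

$$U_1=p^{-q/2}\sum_{|B|=q}f_{qq}(Z^{(B)}),\qquad U_2=p^{-1}\sum_{|D|=2}Y_D.$$

Expand $\mathbb EU_1^kU_2^l$ as a sum over $k$ sets of size $q$ and $l$ sets of size two. A term vanishes if some component occurs exactly once. Terms involving fewer than $(kq+2l)/2$ components contribute $O(p^{-1/2})$ in total. In all other terms, every component involved occurs exactly twice, and there are finitely many such patterns up to relabelling.

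Since $f_{qq}(Z^{(B)})-X_B\to0$, the expectation for each pattern converges to its value under independence. This value is zero unless the sets form identical pairs. Counting the pairings shows that $\mathbb EU_1^kU_2^l$ tends to

$$(k-1)!!\,(l-1)!!\,(4/q!)^{k/2}(v/2)^{l/2}$$

if $k$ and $l$ are even, and to zero otherwise. Hence $U_1$ and $U_2$ converge to independent normal variables of variances $4/q!$ and $v/2$.

With $r\sim p^q/q!$, (23) gives the stated limit along every subsequence on which $p^{q-2}/n$ converges in $[0,\infty]$, and so along the whole sequence. Formula (7) follows because the chi-square quantile is $2r+2\sqrt r\,[z+o(1)]$. For $q=2$, the same argument applies with $U_1$ alone.

Finally, given $\hat p_B=u$, the $p$-value $\tilde p_B$ from $N$ randomized samples is distributed as $[1+\operatorname{Bin}(N,u)]/(N+1)$. Conditionally on $u$,

$$\mathbb E(\tilde p_B-u)^2\le u/N+N^{-2},\qquad\mathbb E\tilde p_B^{-1}\le1/u.$$

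The inequality $|\log(x/y)|\le|x-y|/\sqrt{xy}$ yields $\mathbb E|\log(\tilde p_B/u)|\le\sqrt{2/(Nu)}$ for $u\ge1/N$. For $u<1/N$, this expectation is at most $1+|\log((N+1)u)|$. Integration over $u$ shows that $F_n$ changes by $O(r/\sqrt N)=o(\sqrt r)$ in $L_1$. ■

**Proof [Theorem 4]** Suppose that $v=0$ and that $h(x,x)$ is not constant on the support of $P$. By (21), $\psi$ is continuous, so it vanishes on the product of the supports. Choose $y$ in the support with $h(y,y)\ne\tau$. Then (5) reads

$$\sum_a\theta(\lambda_a)\lambda_a[e_a(x)^2-1]=0,\qquad\theta(s)=\sum_{i_2,\ldots,i_q}\mu'\gamma(s\mu')\,[e_{i_2}(y)^2-1],$$

where $\mu'=\lambda_{i_2}\cdots\lambda_{i_q}$. By Lemma 7,

$$\theta(0)=\gamma(0)\tau^{q-2}[h(y,y)-\tau]\ne0,\qquad|\theta(s)-\theta(0)|\le Cs.$$

The numbers $b_a=[\theta(0)-\theta(\lambda_a)]/[\theta(0)\lambda_a]$ are therefore bounded. For $x$ in the support,

$$h(x,x)=c+\sum_ab_a\lambda_a^2e_a(x)^2=c+Q(h(x,\cdot)),\tag{24}$$

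where $Q$ is a bounded quadratic form on $L_2(P)$. In cases (i) to (iii), it is now shown that $h(x,x)$ is not constant and that (24) is impossible.

In case (ii), $h(x,x)\sim2|x|^\alpha$ as $|x|\to\infty$. For fixed $z$, $h(x,z)=O(1+|x|^{\alpha-1})=o(|x|^{\alpha/2})$. Since $h(x,z)^2\le h(x,x)h(z,z)$, dominated convergence gives $\mathbb Eh(x,Z)^2=o(h(x,x))$. This contradicts (24).

In case (i), the support may be assumed bounded. Its minimum $x_0$ is not isolated, because $P$ has no atoms. Let $x$ decrease to $x_0$ within the support. The function $(|x-z|-|x_0-z|)/(x-x_0)$ is bounded by one and equals $-1$ for $z\ge x$, so it tends to $-1$ in $L_2(P)$. Consequently,

$$h(x,x)-h(x_0,x_0)\sim-2(x-x_0),\qquad\|h(x,\cdot)-h(x_0,\cdot)\|=o(x-x_0).$$

This contradicts (24). Setting (R) has the same $\psi$ as case (i) with $P$ uniform, since $\psi$ is unchanged when the kernel is multiplied by a positive constant.

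In case (iii), put $k(x)=\exp(-\beta^\alpha|x|^\alpha)$. Since $\alpha<1$, the ratio $k(x-z)/k(x)$ tends to one as $|x|\to\infty$ and is at most $\exp(\beta^\alpha|z|^\alpha)$. It thus tends to one in $L_2(P)$. It follows that $h(x,\cdot)=h_\infty+o(k(x))$ in $L_2(P)$, for a fixed function $h_\infty$, while

$$h(x,x)=c'-2k(x)[1+o(1)].$$

The right side of (24) is then a constant plus $o(k(x))$, a contradiction.

Case (iv) rests on the small scale limit of Bilodeau and Guetsop Nangue (2017, equation 13). Let $\nu$ be the stable density of index $\alpha$ and scale one. It is bounded, and $|t|^{d+\alpha}\nu(t)$ has a finite positive limit at infinity (Blumenthal and Getoor, 1960, Theorem 2.1). The kernel divided by $\beta^\alpha$ has weight $\beta^{-d-\alpha}\nu(t/\beta)$. As $\beta\to0$, this weight converges to a positive multiple of $|t|^{-d-\alpha}$ and is dominated by another multiple.

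Multiply the feature maps by the square roots of their weights, so that they all take values in $L_2(dt)$. They then converge in $L_4(P)$ to the feature map of a multiple of the distance kernel. By Lemma 7 and dominated convergence in (14), $\Gamma$ converges in norm. By (21), $v$ converges to its value for the distance kernel, which is positive.

The assertions on the level follow from (7), since $z>0$. ■

**Proof [Theorem 5]** By Theorem 2(iv), the terms of (22) with $s<b$ have variance $O(p^{2q-2}n^{-2+2\varepsilon})$. This is $o(p^q)$ when $2\varepsilon<\delta$. Hence $F_n-2r=p^{q/2}[U_1+o(1)]$ in $L_2$, and $U_1\Rightarrow N(0,4/q!)$ as before. ■

**Proof [Theorem 6]** Take now $X_B=T_B-\mathbb E(T_B\mid\mathcal M)$. All moments of $T_B$ are bounded. In (R), this follows from (F2). In (A), it follows by expanding the centering in (2) and using moment bounds for sums of independent vectors.

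In the notation of the proof of Theorem 2,

$$\mathbb E(T_B\mid\mathcal M,Z^{(E)})=\frac n{n-1}\,(\operatorname{tr}\Lambda_E-\|\bar y\|^2)\operatorname{tr}\Lambda_j=\operatorname{tr}(\Lambda_E\otimes\Lambda_j)+\tilde O(1/n)$$

in $L_2$. So (20) holds with the trace in place of $\Gamma_n$. Parts (i) to (iii) of Theorem 2 follow, with

$$\psi(x,y)=\tau^{q-2}[h(x,x)-\tau]\,[h(y,y)-\tau].$$

The limit of $X_B$ has variance $2\tau_2^{|B|}$. The proof of Theorem 3 therefore applies with $2\tau_2^q$ in place of $4$ and $v=\tau^{2q-4}[\operatorname{Var}h(Z,Z)]^2$. This turns (6) into (8).

If $p^{q-2}=o(n)$, each sum (22) reduces to its term $s=b$. By (15), the statistics of distinct sets of any sizes are asymptotically independent. The same moment computation then gives the joint convergence of $L_{n2},\ldots,L_{nq}$. ■
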